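# Cutoff for Regionally Weight-preserving Parallel Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering can fail on multimodal targets because heating moves mass between the modes. Weight-preserving tempering removes this obstruction. Tawn and Roberts derived a temperature spacing for it from a one-step criterion, and predicted mixing in time $O(d)$ in dimension $d$. This paper determines the mixing time of the whole algorithm. Take a ladder of $n+1$ levels whose within-mode spectral gaps, hot-level spectral gap, mode weights and swap acceptance rates are bounded below. From warm starts, the total variation distance falls from one to zero at time $\frac12\tau\log n$, in a window of exact order $\tau$, where $\tau\asymp n^2$ is the relaxation time. No product structure, instantaneous within-mode mixing or scaling limit is assumed. A series law expresses $\tau$ through short sub-ladders. In dimension $d$ the ensemble needs time of order $d\log d$, while the bias of the cold chain decays on the scale $d$. No ladder with all spacings of order $d^{-1/2}$ minimises the burn-in.

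## 1 Introduction

Suppose that samples are needed from a density $\pi$ on $\mathbb R^d$ whose mass is split between well-separated modes. A Markov chain with local proposals stays in the mode where it starts. Parallel tempering (PT) [Geyer, 1991] runs one replica at each level of a ladder of flattened targets. Neighbouring replicas exchange states, so that changes of mode made at the hottest level can reach the coldest.

Raising $\pi$ to a power can alter the mode weights by exponentially large factors, and PT is then exponentially slow [Woodard et al., 2009b]. Weight-preserving tempering [Tawn et al., 2020] keeps the weights fixed. [Tawn and Roberts, 2018] studied the resulting PT algorithm when the modes have different shapes. They maximised the expected squared jumping distance (ESJD), obtained spacings of order $d^{-1/2}$, and suggested that mixing in temperature space takes time $O(d)$. The ESJD describes one swap in stationarity, so it does not say how long the algorithm must run.

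Existing theory is of two kinds.

- Sharp results assume that a replica, or its energy, is refreshed completely between temperature moves, at least within its mode. Examples are [Atchadé et al., 2011], [Roberts and Rosenthal, 2014], [Tawn et al., 2020], [Syed et al., 2022], [Surjanovic et al., 2024] and [Roberts and Rosenthal, 2025].
- Results for realistic local samplers give lower bounds on the spectral gap, which do not identify the mixing time. Examples are [Madras and Zheng, 2003], [Woodard et al., 2009a], [Lee and Shen, 2023], [Son, 2026] and [Rudzis, 2026].

This paper gives a sharp result for general local samplers. The algorithm has a *cutoff*: its mixing time is $\frac12\tau\log n+O(\tau)$ at every fixed precision.

The closest mathematical results concern the symmetric exclusion process. Cutoff was proved on the segment by [Lacoin, 2016], with one reservoir by [Gantert et al., 2023], and with reservoirs on general networks by [Salez, 2023]. Recent results for conservative dynamics include [Hermon et al., 2026] and [Tang and Yang, 2026]. In these theorems the exchange rate does not depend on what is exchanged, which makes monotonicity, negative dependence or one-particle duality available. In PT the rate depends on both modes and on the positions inside them, so those tools do not apply.

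The proof adapts several known methods:

- the hypercontractivity argument of [Gross, 1975], used for Markov chains by [Diaconis and Saloff-Coste, 1996];
- a martingale decomposition of entropy, as in [Lu and Yau, 1993];
- block estimates from the non-gradient method of Varadhan and Quastel [Kipnis and Landim, 1999, Chapter 7];
- a hole-filling argument, in the spirit of [Giunti et al., 2022] and [Funaki et al., 2024];
- the slow-statistic lower bound of [Wilson, 2004].

The two main new ingredients are a logarithmic Sobolev inequality with the sharp constant near equilibrium, and a quantitative localisation lemma that needs no relation between different parts of the ladder.

Section 2 defines the algorithm. Section 3 states the theorems, reduces them to five lemmata, and draws consequences for temperature spacing. Section 4 concludes, and the Appendix proves the lemmata.

## 2 The Regionally Weight-Preserving PT Algorithm

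Let $\mathcal X=\bigsqcup_{k=1}^K A_k$ be a partition of the state space into $K\ge2$ regions, and let $w_k=\pi(A_k)$.

**Definition 1 (Weight-Preserving Ladder).** A weight-preserving ladder is a sequence of probability densities $\pi_0=\pi,\pi_1,\dots,\pi_n$ on $\mathcal X$ with $\pi_i(A_k)=w_k$ for all $i$ and $k$.

The example of [Tawn and Roberts, 2018] takes $1=\beta_0>\dots>\beta_n$ and $\pi_i=\pi_{\beta_i}$, where

$$\pi_\beta(x)=\sum_{k=1}^K w_k\,\frac{\pi(x)^\beta}{\int_{A_k}\pi^\beta}\,\mathbf 1_{A_k}(x).\tag{1}$$

Put $\mu=\pi_0\otimes\dots\otimes\pi_n$. The *label* $\sigma_i$ is the index of the region containing $x_i$. Under $\mu$ the labels are independent with common law $w$.

Let $P_i$ be a $\pi_i$-reversible Markov kernel acting on $x_i$. It may consist of many steps of a local sampler. Let $J_i$ be the kernel that exchanges $x_i$ and $x_{i+1}$ with probability

$$1\wedge\frac{\pi_i(x_{i+1})\pi_{i+1}(x_i)}{\pi_i(x_i)\pi_{i+1}(x_{i+1})}.$$

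**Definition 2 (RWPPT Algorithm).** The regionally weight-preserving PT (RWPPT) algorithm is the Markov process $X(t)$ with generator

$$L=\sum_{i=0}^{n}(P_i-1)+\sum_{i=0}^{n-1}(J_i-1).\tag{2}$$

One unit of time corresponds on average to one sweep of the ladder.

Write $L=\sum_{i=0}^{n-1}L_i$, where $L_i=(J_i-1)+\frac12(P_i-1)+\frac12(P_{i+1}-1)$. The unused halves at levels $0$ and $n$ are added to $L_0$ and $L_{n-1}$. The *bonds* of an interval $W=[a,b]$ are $i=a,\dots,b-1$, and $L_W$ is the sum of the corresponding $L_i$.

The symbols $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $\mu$, with $\|\cdot\|=\|\cdot\|_2$. The Dirichlet forms of $L,L_i,L_W$ are $\mathcal E,\mathcal E_i,\mathcal E_W$, so that $\mathcal E(u)=\langle u,-Lu\rangle$.

## 3 Burn-in of a RWPPT Algorithm

### 3.1 Cutoff and the Series Law

Assume that the following hold for some $\gamma>0$.

- **(A1)** $w_k\ge\gamma$ for all $k$.
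- **(A2)** For every $i$ and all $k\ne k'$, the mean acceptance probability of $J_i$ under $\mu$, given $(\sigma_i,\sigma_{i+1})=(k,k')$, is at least $\gamma$.
- **(A3)** For $i<n$, the kernel $P_i$ never changes the label, and its restriction to each region has spectral gap at least $\gamma$.
- **(A4)** The hot kernel $P_n$ has spectral gap at least $\gamma$ on $\mathcal X$.

Subject to these bounds, the targets and kernels may vary arbitrarily between levels and between regions.

A spectral gap gives no uniform control from point masses, so the initial law must be restricted. Fix $\Lambda\ge\log(1/\gamma)$.

**Definition 3 (Mixing and Relaxation Times).** A *warm start* is a law $f_0\mu$ with $f_0\le e^{\Lambda(n+1)}$. Write $f_t=e^{tL}f_0$, and let $\mathrm{TV}(t)$ be the supremum of $\frac12\|f_t-1\|_1$ over warm starts. The mixing time is $t_{\rm mix}(\delta)=\inf\{t:\mathrm{TV}(t)\le\delta\}$. The relaxation time $\tau$ is the inverse spectral gap of $L$.

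The law $\mu$ conditioned on any assignment of labels is warm. In particular, all replicas may begin in the same mode.

Let $V$ be the space of functions $j$ on $\{1,\dots,K\}$ with $\sum_k w_kj(k)=0$. Give it the inner product $(j,j')=\sum_k w_kj(k)j'(k)$ and norm $|j|$. For $\varphi=(\varphi_0,\dots,\varphi_{n-1})\in V^n$, put $|\varphi|^2=\sum_i|\varphi_i|^2$ and $j_i=\varphi_0+\dots+\varphi_i$.

**Definition 4 (Block Resistance).** The $M$-*blocks* are the intervals $B=[a,b]\subset[0,n-1]$ with $a\in M\mathbb Z$ and $b=a+M$. For $j\in V$ let $h_B(j)=j(\sigma_a)-j(\sigma_b)$. The resistance of $B$ is the quadratic form

$$R_B(j)=\int_0^\infty\big\langle h_B(j),e^{tL_B}h_B(j)\big\rangle\,dt.\tag{3}$$

The relaxation time of the blocks in series is

$$T_M=\max_{|\varphi|=1}\ \sum_{B=[a,b]}R_B(j_a).\tag{4}$$

Throughout, $c$ and $C$ are positive constants depending only on $\gamma$ and $\Lambda$, and $n$ exceeds such a constant.

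**Theorem 1 (Cutoff for a RWPPT Algorithm).** *Assume (A1)–(A4). Then $cn^2\le\tau\le Cn^2$. With $t_*=\frac12\tau\log n$, the following hold.*

*(i) For every warm start and every $t\ge0$,*
$$\log\big(1+\|f_t-1\|^2\big)\le Cne^{-2t/\tau}.$$
*In particular, $\mathrm{TV}(t_*+s\tau)\le Ce^{-s}$ for $s\ge0$.*

*(ii) $\mathrm{TV}(t_*-s\tau)\ge1-Ce^{-c\sqrt s}$ for $0\le s\le\frac12\log n$.*

*(iii) For each $s\ge0$, $\mathrm{TV}(t_*+s\tau)\ge ce^{-s}$ once $n$ is large enough in terms of $s,\gamma,\Lambda$.*

*Consequently, for every $\delta\in(0,1)$,*
$$t_{\rm mix}(\delta)=\tfrac12\tau\log n+O_\delta(\tau),\tag{5}$$
*and the order of the error term cannot be reduced.*

**Theorem 2 (Series Law).** *Assume (A1)–(A4). For $1\le M\le n^{1/8}$,*
$$|T_M/\tau-1|\le Ce^{-c\sqrt{\log M}}.$$
*In particular, (5) remains true with $\tau$ replaced by $T_M$ for $M=\lfloor n^{1/8}\rfloor$.*

**Remark 1.** The resistance (3) is an integrated autocovariance of PT run on $M+1$ levels in isolation, where no replica ever changes mode. A block length independent of $n$ therefore determines the leading term of (5) to any prescribed relative accuracy.

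If $M=\lfloor n^{1/8}\rfloor$ and all blocks have the same resistance, with largest eigenvalue $M\rho$, then (5) reads $2\pi^{-2}\rho n^2\log n+O(n^2)$. For $\rho=1$ this is the exclusion-process formula of [Salez, 2023].

**Remark 2.** For the lazy random-scan algorithm with kernel $1+L/(4n+2)$, formula (5) holds after multiplication by $4n+2$. The upper bound follows from (i) and the inequality $0\le1-x\le e^{-x}$ on the spectrum. The lower bound follows because (2) runs this kernel for a Poisson number of steps.

**Proof of Theorems 1 and 2.** Write $\varepsilon(m)=\exp(-c\sqrt{\log m})$ for $m\ge1$. The constant $c$ may decrease from line to line, so positive powers of $\varepsilon(m)$ and negative powers of $m$ are absorbed into $C\varepsilon(m)$.

For a density $f$ let $H(f)=\mathbb E[f\log f]$. For centred $h$ let
$$\|h\|_{-1}^2=\langle h,(-L)^{-1}h\rangle=\sup_u\frac{\langle h,u\rangle^2}{\mathcal E(u)}.$$
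Define
$$Y_\varphi=\sum_{i<n}\varphi_i(\sigma_i),\qquad T=\max_{|\varphi|=1}\|Y_\varphi\|_{-1}^2,$$
and let $Y=Y_\varphi$ for a maximising $\varphi$. Since $\|Y\|=1$, we have $T\le\tau$.

**Lemma 1 (Logarithmic Sobolev Inequality).** *Let $1\le M\le n^{1/8}$. Then $T\ge cn^2$, $T_M\le Cn^2$ and $\tau\le T_M+Cn^{7/4}$. If $f$ is a density with $|\log f|\le12\Lambda n$, and $\omega(f)=\log\|f\|+\sqrt n$, then*
$$H(f)\le2\Big[T_M+CM^2n^{3/2}\omega(f)^{1/2}\Big]\mathcal E(\sqrt f)+Cn^{-3}.\tag{6}$$

*Proof.* See Section 5.2.

To show that the constant $T_M$ is sharp, the solutions of the block Poisson equations must be joined together. The next lemma makes this possible.

**Lemma 2 (Localisation).** *Let $B=[a,b]$ be an $M$-block, let $|j|=1$, and let $u=\int_0^\infty e^{tL_B}h_B(j)\,dt$. There is a function $v=v_{\rm lin}+v_*$ such that:*

- *$v_{\rm lin}=\sum_{i\in B}\varphi_i'(\sigma_i)$ with $\varphi_i'\in V$;*
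- *$v_*$ depends only on $x_{a+1},\dots,x_{b-1}$ and is orthogonal to every function of a single label;*
- *$\|v_{\rm lin}\|_\infty+\|v_*\|_\infty\le CM^5$ and $\mathcal E_B(u-v)\le CM\varepsilon(M)$.*

*Proof.* See Section 5.3.

**Lemma 3 (Approximate Eigenfunction).** *Let $1\le M\le n^{1/8}$. Then $T_M\le T+Cn^2\varepsilon(M)$. Moreover, there are bounded functions $U,\zeta$ with $-TLU=Y+\zeta$ such that:*

*(a) $\log\mathbb E\,e^{\theta(U-Y)}\le C\theta^2\varepsilon(M)^2$ for all real $\theta$;*

*(b) if $\|g\|=1$ and $\kappa=n\sqrt{\mathcal E(g)}$, then $|\mathbb E[g^2\zeta]|\le C\varepsilon(M)\kappa+CM^{15}n^{-1/2}\kappa^2$;*

*(c) one move of the algorithm changes $U$ by at most $CM^5n^{-3/2}$.*

*Proof.* See Section 5.4.

Lemmata 1 and 3 give $\tau\asymp n^2$ and
$$T\le\tau\le T_M+Cn^{7/4}\le T+Cn^2\varepsilon(M).$$
This proves Theorem 2. Taking $M=\lfloor n^{1/8}\rfloor$ also gives
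$$0\le1-T/\tau\le C\varepsilon(n).\tag{7}$$

**Lemma 4 (Decay of the Density).** *For every warm start and $0\le t\le t_*$,*
$$\log\|f_t\|\le Ce^{-2t/\tau}\log\|f_0\|+Cn^{-3}.\tag{8}$$

*Proof.* See Section 5.5.

This proves (i) for $t\le t_*$ and shows that $\|f_{t_*}-1\|\le C$. For later times, use $\|f_t-1\|\le e^{-(t-t_*)/\tau}\|f_{t_*}-1\|$.

**Lemma 5 (Persistence of the Slow Statistic).** *Let $C\le\Gamma\le n^{1/4}$. There are a warm start, a number $\alpha\ge\Gamma$ and a time $t'\in[t_*-(2\log\Gamma+C)\tau,\ t_*]$ such that*
$$\mathbb E\big[f_{t'}\,|Y/\alpha-1|\big]\le C\varepsilon(\Gamma),\qquad\log\|f_{t'}\|\le C\Gamma^2.$$

*Proof.* See Section 5.6.

At time $t'$ the event $\{Y\ge\alpha/2\}$ has probability at least $1-C\varepsilon(\Gamma)$. Under $\mu$ its probability is at most $4/\Gamma^2$. Since $\mathrm{TV}$ is non-increasing, choosing $\Gamma$ with $2\log\Gamma+C=s$ proves (ii) for large $s$. For bounded $s$, (ii) holds after enlarging $C$.

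For (iii), fix $\Gamma$ so large that $\mathbb E[f_{t'}Y]\ge1$. The spectral measure of $Y$ for $-\tau L$ is a probability measure on $[1,\infty)$, under which $1/\lambda$ has mean $T/\tau$. For $r\ge0$ and $\lambda\ge1$ we have $|e^{-r\lambda}-e^{-r}|\le1-1/\lambda$. Hence (7) gives
$$\|e^{r\tau L}Y-e^{-r}Y\|\le C\varepsilon(n).$$
At $t=t_*+s\tau$ it follows that
$$ce^{-s}-C\varepsilon(n)\le\mathbb E[(f_t-1)Y]\le\|f_t-1\|_1^{1/2}\,\|f_t-1\|^{1/2}\,\|Y\|_4.$$
Here $\|Y\|_4\le C$ by independence, and $\|f_t-1\|\le Ce^{-s}$ by (i). This proves (iii). ∎

### 3.2 Consequences for Temperature Spacing

Consider the ladder (1) on a fixed interval $[\beta_{\min},1]$. Suppose that, for all $k$ and all $\beta$ in this interval,
$$\mathrm{Var}_{\pi_\beta}\big(\log\pi(X)\mid X\in A_k\big)\le I^*d.\tag{9}$$
For the product targets of [Tawn and Roberts, 2018] the left side equals $dI_k(\beta)$ in their notation. In the next corollary, constants may also depend on $I^*,\ell_-,\ell_+$ and $\beta_{\min}$.

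**Corollary 1.** *Assume (9), (A1), (A3) and (A4), and let all spacings lie in $[\ell_-d^{-1/2},\ell_+d^{-1/2}]$ with $\ell_->0$. Then $\tau\asymp d$ and*
$$t_{\rm mix}(\delta)=\tfrac14\tau\log d+O_\delta(d).$$
*For every warm start and $t\ge0$, the cold chain satisfies*
$$\int_t^\infty\big\|\mathrm{Law}(X_0(s))-\pi\big\|_{\rm TV}\,ds\le C\tau e^{-t/\tau}.$$

*Proof.* Condition on the two labels in a proposed swap, and let $\xi$ be the logarithm of the acceptance ratio. Then $-\mathbb E\xi$ is a sum of two relative entropies in exponential families. By (9), $|\mathbb E\xi|\le\ell_+^2I^*$ and $\mathrm{Var}\,\xi\le2\ell_+^2I^*$. Jensen's inequality gives $\mathbb E[1\wedge e^\xi]\ge e^{-\mathbb E|\xi|}\ge c$, which is (A2). Since $n\asymp\sqrt d$, the first claim follows from Theorem 1.

A bounded centred function of $x_0$ is the sum of some $j(\sigma_0)$ with $j\in V$ and a function with zero mean in every region. Apply inequalities (16) and (14) of the Appendix to these two parts. This bounds the integrand by $C(n\,\mathcal E(\sqrt{f_s}))^{1/2}$. Also $-\frac d{ds}H(f_s)\ge4\mathcal E(\sqrt{f_s})$, and $H(f_t)\le2\log\|f_t\|\le Cne^{-2t/\tau}$. By Cauchy–Schwarz, the integral over $[t,t+\tau]$ is at most $C\tau e^{-t/\tau}$. Sum over consecutive intervals. ∎

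The predicted time scale $d$ is thus sufficient for the bias of cold-chain averages. The ensemble needs an extra factor $\log d$.

**Corollary 2.** *There is $\eta>0$, depending only on $\gamma$, and there are integers $m=m_n\sim\eta n$ with the following property. Suppose that (A1)–(A4) hold both for a ladder and for the ladder obtained by deleting its levels $1,3,\dots,2m-1$. Then, for fixed $\delta$ and large $n$, the thinned ladder has mixing time at most $(1-c)t_{\rm mix}(\delta)$.*

*In particular, no ladder of the kind in Corollary 1 minimises the mixing time asymptotically.*

*Proof.* Take $M=\lfloor(n/2)^{1/8}\rfloor$ and $m=M\lfloor\eta n/M\rfloor$. Primes refer to the thinned ladder. Regard $R'_B$ as a symmetric operator on $V$; its norm is at most $CM$ (Section 5.1). A maximiser $\varphi'$ in (4) satisfies
$$T_M'\varphi_i'=\sum_{B:\,a\ge i}R_B'j_a'.$$
So $\varphi'_{i+1}=\varphi'_i$ unless $i$ is the left end of a block, in which case
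$$|\varphi_{i+1}'-\varphi_i'|\le CMn^{-2}(i+1)\max_{y\le i}|\varphi_y'|.$$
Iterating gives $\max_i|\varphi_i'|\le C|\varphi_0'|$, and hence $|\varphi_0'|^2\ge c/n$. It also gives $|\varphi_i'-\varphi_0'|\le C\eta^2|\varphi_0'|$ for $i\le m$. For small $\eta$, therefore, $\Sigma:=\sum_{i<m}|\varphi_i'|^2\ge c\eta$.

On the original ladder, put $\varphi_{2i}=\varphi_{2i+1}=\varphi_i'/2$ for $i<m$, and $\varphi_{i+m}=\varphi_i'$ for $i\ge m$. Then $|\varphi|^2=1-\Sigma/2$. Blocks beyond the thinned part contribute equally to (4) in the two ladders. The other blocks of the thinned ladder contribute at most $Cm^2\Sigma$. For small $\eta$,
$$T_M\ge T_M'\,\frac{1-C\eta^2\Sigma}{1-\Sigma/2}\ge(1+c\eta)T_M'.$$
Theorems 1 and 2 give the first claim. In Corollary 1, thinning at most doubles $\ell_+$, so both ladders satisfy (A2) with a common constant. ∎

## 4 Conclusion and Further work

Theorem 1 locates the burn-in of weight-preserving PT to within its natural window. Theorem 2 identifies block resistances as the local quantities that govern it. Unlike the ESJD, they account for the speed of the within-mode sampler. Corollary 2 shows that ladders with uniformly bounded scaled spacings, such as those from ESJD tuning, have more cold levels than burn-in requires.

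The results assume exact weight preservation, no mode changes below the hottest level, and a reversible scan. Their constants deteriorate as the smallest mode weight tends to zero. Slowly varying weights and the non-reversible scheme of [Syed et al., 2022] are not covered, and the shape of the distance inside the window is not identified.

## 5 Appendix

### 5.1 Preliminaries

Let $W=[a,b]$ with $a<b$. Let $\Pi_W$ be conditional expectation given the coordinates outside $W$ and, if $b<n$, the number of labels of each kind in $W$. Write $\Pi_i=\Pi_{[i,i+1]}$.

Let $\bar u$ be the conditional expectation of $u$ given the labels in $W$ and the coordinates outside $W$. Let $s_i$ exchange $\sigma_i$ and $\sigma_{i+1}$. By weight preservation, permuting the labels preserves their law.

**Poincaré inequalities.** For every bond,
$$c\|u-\Pi_iu\|^2\le\mathcal E_i(u)\le C\|u-\Pi_iu\|^2.\tag{10}$$
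The upper bound holds because $L_i$ is bounded and $L_i\Pi_i=0$.

For the lower bound take $W=[i,i+1]$. By (A3) and (A4), $\|u-\bar u\|^2\le C\mathcal E_i(u)$. Hence $\mathcal E_i(\bar u)\le C\mathcal E_i(u)$, and (A2) gives $\|\bar u\circ s_i-\bar u\|^2\le C\mathcal E_i(u)$. For $i<n-1$ this suffices, since $\Pi_iu=(\bar u+\bar u\circ s_i)/2$. For $i=n-1$, let $u'$ be the average of $\bar u$ over $x_n$. By (A4), $\|\bar u-u'\|^2\le C\mathcal E_i(u)$, and so
$$2\|u'-\Pi_iu\|^2=\|u'\circ s_i-u'\|^2\le C\mathcal E_i(u).$$

Now let $W\subset[0,n-1]$. Averaging a coordinate given its label commutes with each $\Pi_i$. So (10) gives, for the bonds $i$ of $W$,
$$\|u-\bar u\|^2\le C\mathcal E_W(u),\qquad\|\bar u\circ s_i-\bar u\|^2\le C\mathcal E_i(u).\tag{11}$$
The spectral gap of random transpositions [Diaconis and Shahshahani, 1981], applied on each permutation orbit, states that
$$\|\bar u-\Pi_Wu\|^2\le\frac1{2|W|}\sum_{p<q\text{ in }W}\|\bar u\circ(p\,q)-\bar u\|^2.\tag{12}$$
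The transposition $(p\,q)$ is a product of adjacent ones, using each bond at most twice. Therefore
$$\|u-\Pi_Wu\|^2\le C|W|^2\mathcal E_W(u).\tag{13}$$

**Flux inequalities.** Suppose that $\Pi_ih=0$ and $|h|\le\Theta$, where $\Theta$ is bounded and does not depend on $x_i,x_{i+1}$. Then $\mathbb E[g^2h]=\mathbb E[(g-\Pi_ig)(g+\Pi_ig)h]$. By (10) and Jensen's inequality,
$$|\mathbb E[g^2h]|\le C\sqrt{\mathbb E[g^2\Theta^2]\,\mathcal E_i(g)}.\tag{14}$$

Next let $B$ be an $M$-block, and let $h$ be bounded with $\Pi_Bh=0$. Put $\mathcal R(h)=\Pi_B[h\,(-L_B)^{-1}h]$. The operator $L_B$ commutes with multiplication by functions in the range of $\Pi_B$. So (13) gives $0\le\mathcal R(h)\le CM^2\Pi_B[h^2]$. Moreover,
$$|\mathbb E[g^2h]|\le2\sqrt{\mathbb E[g^2\mathcal R(h)]\,\mathcal E_B(g)}+CM^2\|h\|_\infty\mathcal E_B(g).\tag{15}$$
To see this, write $g=\hat g+g'$ with $\hat g=\Pi_Bg$ and expand the square. The term $\mathbb E[\hat g^2h]$ vanishes. The cross term satisfies $\langle\hat gh,g'\rangle^2\le\mathbb E[\hat g^2\mathcal R(h)]\,\mathcal E_B(g)$, and $\hat g^2\le\Pi_B[g^2]$. The term $\mathbb E[g'^2h]$ is bounded by (13).

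**Linear statistics.** For $j\in V$, put $\nabla_ij=j(\sigma_i)-j(\sigma_{i+1})$ if $i<n-1$, and $\nabla_{n-1}j=j(\sigma_{n-1})$. Then $\Pi_i\nabla_ij=0$ and $Y_\varphi=\sum_i\nabla_ij_i$.

By (10), $\|\sum_i\nabla_ij_i\|_{-1}^2\le C\sum_i|j_i|^2$ for any $j_i\in V$. The same argument on a block gives $R_B(j)\le CM|j|^2$, so $T_M\le Cn^2$. For $\varphi_i=(n-i)j$ with $|j|=1$, we have $\|Y_\varphi\|^2\asymp n^3$ and $\mathcal E(Y_\varphi)\le Cn$. Thus $T\ge\|Y_\varphi\|^2/\mathcal E(Y_\varphi)\ge cn^2$.

Call $\varphi$ *predictable* if each $\varphi_i\in V$ is a function of $\sigma_{<i}=(\sigma_0,\dots,\sigma_{i-1})$. Then $j_i$ does not depend on $x_i,x_{i+1}$, and (14) yields
$$|\mathbb E[g^2Y_\varphi]|\le C\Big(n\,\mathcal E(g)\,\mathbb E\Big[g^2\big(\textstyle\sum_i|\varphi_i|\big)^2\Big]\Big)^{1/2}.\tag{16}$$

Write $Y_\varphi=\sum_Bh_B(j_a)+Y'$. Then $Y'=\sum_i\nabla_ij_i'$, where $j_i'=j_i-j_a$ on the bonds of $B=[a,b]$, and $j_i'=j_i$ on the at most $M$ bonds in no block. By Cauchy–Schwarz, $\sum_i|j_i'|^2\le2Mn|\varphi|^2$. Hence
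$$|\mathbb E[g^2Y']|\le C\sqrt{Mn\,\mathcal E(g)\,\mathbb E[g^2|\varphi|^2]}.\tag{17}$$
For deterministic $\varphi$ we also have $\|Y'\|_{-1}^2\le CMn|\varphi|^2$.

**Conditional label laws.** Let $\nu=g^2\mu$ be a probability measure. Define a predictable sequence $q$ by
$$\nu(\sigma_i=k\mid\sigma_{<i})=w_k\big(1+q_i(k)\big),\qquad Z=\sum_{i<n}|q_i|^2,$$
with $q_i=0$ on null events. By (A1), $|q_i|\le C$. Since $\nu(Y_q)=\nu(Z)$, inequality (16) gives
$$\nu(Z)\le Cn^2\mathcal E(g).\tag{18}$$

If $F$ is a function of $\sigma_0,\dots,\sigma_b$ with $b<n$ and $|F|\le\Theta(\sigma_{<a})$, then
$$\big|\nu(F)-\nu\big(\mathbb E[F\mid\sigma_{<a}]\big)\big|\le\sum_{i=a}^b\nu(\Theta|q_i|).\tag{19}$$
Indeed, put $F_i=\mathbb E[F\mid\sigma_{\le i}]$. The $\nu$-conditional mean of $F_i-F_{i-1}$ given $\sigma_{<i}$ is $\sum_kw_kq_i(k)F_i(\sigma_{<i},k)$, which is at most $\Theta|q_i|$ in absolute value.

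### 5.2 Proof of Lemma 1

Let $g=\sqrt f$, $\nu=f\mu$ and $z=\nu(Z)$. Define $\eta\ge0$ by $\nu(Z^2)=\eta^2nz$, with $\eta=0$ if $z=0$. By the chain rule, $H(f)=H_1+H_2$, where $H_1$ is the relative entropy of $\sigma_{<n}$ and $H_2$ is the conditional relative entropy given these labels.

*The conditional entropy.* Given $\sigma_{<n}$, the measure $\mu$ is a product. So $H_2$ is at most the sum of the one-coordinate entropies. After normalising $f$ in one coordinate, its values $y$ are at most $e^{24\Lambda n}$, and then
$$y\log y-y+1\le Cn(\sqrt y-1)^2.$$
For a normalised density, the mean of $(\sqrt y-1)^2$ is at most twice the variance of $\sqrt y$. Thus (A3) and (A4) give $H_2\le Cn\mathcal E(g)$.

*The label entropy.* For $x\ge-1$ we have $(1+x)\log(1+x)-x\le\frac12x^2+\frac12|x|^3$. Hence
$$H_1\le\tfrac12z+C\nu\Big(\sum_i|q_i|^3\Big).$$
Apply (16) with $\varphi_i=|q_i|q_i$, followed by (18). The cubic term is at most
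$$C\sqrt{n\,\mathcal E(g)\,\nu(Z^2)}\le C\eta n^2\mathcal E(g).$$

To bound $z$ sharply, take $\varphi=q$ and $h_B=h_B(j_a)$. The function $\mathcal R(h_B)$ depends only on $\sigma_{\le b}$. It is at most $CM^2|j_a|^2$, and its $\mu$-mean given $\sigma_{<a}$ is $R_B(j_a)$. Pointwise,
$$\sum_BR_B(j_a)\le T_MZ,\qquad|j_a|^2\le nZ,\qquad\sum_i|q_i|\le\sqrt{nZ}.$$
So (19) and Cauchy–Schwarz give
$$\sum_B\nu(\mathcal R(h_B))\le T_Mz+CM^2n^{3/2}\nu(Z^{3/2})\le T'z,\qquad T':=T_M+CM^2n^2\eta.$$
Now $z=\nu(Y_q)=\sum_B\nu(h_B)+\nu(Y')$ and $\|h_B\|_\infty\le Cn$. By (15), (17) and (18),
$$z\le2\sqrt{T'z\,\mathcal E(g)}+C\big(M^2n+M^{1/2}n^{3/2}\big)\mathcal E(g).$$
The first term is at most $z/2+2T'\mathcal E(g)$. Collecting the estimates,
$$H(f)\le2\big[T_M+CM^2n^2\eta+Cn^{7/4}\big]\mathcal E(g).\tag{20}$$

Take $f=1+\epsilon u$ with $u$ bounded and centred, and let $\epsilon\to0$. Then $\eta\to0$, and (20) becomes $\tau\le T_M+Cn^{7/4}$.

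*The size of $\eta$.* Let $\bar f=\prod_i(1+q_i(\sigma_i))$ be the density of the labels. Put $b_i=\sum_kw_k\sqrt{1+q_i(k)}$, so that $b_i\le e^{-c|q_i|^2}$. Successive conditioning gives $\nu(\bar f^{-1/2}\prod_ib_i^{-1})=1$. By Cauchy–Schwarz,
$$\nu(e^{cZ/2})\le\nu(\bar f^{1/2})^{1/2}\le\|f\|^{1/2}.$$
Thus $\nu(Z>C\omega(f))\le e^{-\sqrt n}$. Since $Z\le Cn$,
$$\nu(Z^2)\le C\omega(f)z+Cn^2e^{-\sqrt n}.$$
If $z\ge n^{-3}$, then $\eta^2\le C\omega(f)/n$, and (20) implies (6). If $z<n^{-3}$, then $H_1\le Cz\le Cn^{-3}$, and (6) follows from the bound on $H_2$. ∎

### 5.3 Proof of Lemma 2

All functions in this proof depend only on the coordinates in $B$. Note that $-L_Bu=h:=h_B(j)$, $\Pi_Bu=0$ and $\mathcal E_B(u)=R_B(j)\le CM$.

Call a function *linear* if it is a sum of functions of single labels. Call it *nonlinear* if it is orthogonal to all linear functions. Decompose $u=u_{\rm lin}+u_*$ accordingly.

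Let $E_W$ be conditional expectation given the coordinates in $W$. The projection onto linear functions commutes with $E_W$, $\Pi_W$ and $u\mapsto\bar u$, because these are self-adjoint and preserve linearity. In particular, (10) gives $\mathcal E_i(u_{\rm lin})+\mathcal E_i(u_*)\le C\mathcal E_i(u)$.

Put $D_i=(-L_i)^{1/2}$ and $Q_i^r=E_{[i-r,\,i+1+r]}$. The operator $D_i$ is bounded, acts only on $x_i,x_{i+1}$, and commutes with $Q_i^r$. The function $D_iu_{\rm lin}$ depends only on $x_i,x_{i+1}$. Finally, let $G=\sum_SG_S$ denote the orthogonal Hoeffding decomposition: $G_S$ depends on the coordinates in $S$ and is centred in each of them.

**Step 1: two inequalities for nonlinear functions.** Let $W\subset B$ be an interval with $2\le|W|\le m$. Let $G$ be a nonlinear function of the coordinates in $W$, with $\Pi_WG=0$. We claim that, for $1\le r\le m$,
$$\|G\|^2\le Cmr\,\mathcal E_W(G)+Cm^2\sum_{\text{bonds }i\text{ of }W}\|(1-Q_i^r)D_iG\|^2,\tag{21}$$
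$$\sum_{\operatorname{diam}S\le r}\|G_S\|^2\le C(r/m)^{2/3}m^2\,\mathcal E_W(G).\tag{22}$$

For (21), let $\xi_i=\bar G\circ s_i-\bar G$ and $\xi_i'=Q_i^r\xi_i$. Applying (11) to $G$ and to $(1-Q_i^r)G$ gives
$$\|\xi_i'\|\le C\|D_iG\|,\qquad\|\xi_i-\xi_i'\|\le C\|(1-Q_i^r)D_iG\|.$$
Fix $p<q$ in $W$. Let $\varrho_i$ be the permutation that carries the label at $p$ to position $i$ by adjacent exchanges. Then
$$\bar G\circ\varrho_q-\bar G=\sum_{i=p}^{q-1}\xi_i\circ\varrho_i.$$
The function $\xi_i'\circ\varrho_i$ depends only on $\sigma_p$ and the labels in $[i-r,i+1+r]$. It has zero mean given $\sigma_p$, because $\xi_i'$ is nonlinear. Two such terms are therefore orthogonal when their indices differ by more than $2r+1$. Hence
$$\|\bar G\circ\varrho_q-\bar G\|^2\le Cr\sum_i\|\xi_i'\|^2+Cm\sum_i\|\xi_i-\xi_i'\|^2.$$
The same bound holds for carrying a label to the left, and $(p\,q)$ is a composition of one move of each kind. Now (11) and (12) give (21).

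For (22), put $s=\lceil r^{1/3}m^{2/3}\rceil+1$. If $|W|\le2s$, use (13). Otherwise partition $W$ into intervals $I$ with $s\le|I|\le2s$, and let $\hat G=(\prod_I\Pi_I)G$. By (13), $\|G-\hat G\|^2\le Cs^2\mathcal E_W(G)$.

The function $\hat G$ is a nonlinear function of the labels, so $\hat G_S=0$ for $|S|\le1$. The norms $\|\hat G_S\|$ are invariant under permutations that preserve each $I$. A uniformly chosen such permutation maps a set with at least two points to a set of diameter at most $r$ with probability at most $2r/(s-1)$. Thus the left side of (22) is at most
$$Cs^2\mathcal E_W(G)+C(r/s)\|G\|^2.$$
A further use of (13) gives (22).

**Step 2: cutting off Hoeffding components.** Let $\psi(S)\in[0,1]$ depend only on $(\min S,\max S)$, and change by at most $2/m$ when either endpoint moves by one. For centred $G$ write $\psi G=\sum_{S\ne\emptyset}\psi(S)G_S$. Put $\psi^i(S)=\psi(S\cup\{i,i+1\})$.

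The operator $D_i$ commutes with $\psi^i$, and it annihilates $G_S$ unless $S$ meets $\{i,i+1\}$. Therefore
$$D_i\psi G=\psi^iD_iG+D_iF_i,\qquad F_i=\sum_{S:\ \max S=i\text{ or }\min S=i+1}(\psi-\psi^i)(S)\,G_S.\tag{23}$$
Each $S$ occurs for at most two values of $i$, so
$$\sum_i\|F_i\|^2\le\frac C{m^2}\|G\|^2,\qquad\sum_i\|Q_i^rF_i\|^2\le\frac C{m^2}\sum_{\operatorname{diam}S\le r}\|G_S\|^2.\tag{24}$$

**Step 3: the gradient of $u$ is almost local.** From now on, sums over $i$ run over the bonds of $B$. Define the non-increasing function
$$\delta(r)=\sum_i\|(1-Q_i^r)D_iu\|^2\le CM.$$
Fix $1\le r\le m$, and put $\Delta=\delta(r)-\delta(4m)=\sum_i\|(Q_i^{4m}-Q_i^r)D_iu\|^2$.

Let $\rho(S)=\min\{1,(2-\operatorname{diam}S/m)_+\}$. For $z\in\{a,a+m,a+2m,\dots\}$ with $z<b+m$, set
$$\psi_z(S)=\big(1-|\min S-z|/m\big)_+\,\rho(S),$$
$$W_z=[z-m,z+3m]\cap B,\qquad G_z=(1-\Pi_{W_z})E_{W_z}u_*.$$
Then $\sum_z\psi_z=\rho$, each $\psi_z$ vanishes on sets not contained in $W_z$, and the windows $W_z$ have bounded overlap. On the bonds of $W_z$ we have $D_iG_z=E_{W_z}D_iu_*$. Consequently $\psi_z^iD_iG_z=\psi_z^iD_iu_*$ on every bond of $B$.

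The function $\tilde u=\sum_z\psi_zG_z$ is nonlinear. Summing (23) over $z$ gives
$$D_i\tilde u=\rho^iD_iu_*+D_iF_i,\qquad F_i=Q_i^{4m}F_i.$$
On the bonds of $W_z$ we also have $(1-Q_i^r)D_iG_z=E_{W_z}(Q_i^{4m}-Q_i^r)D_iu$. Apply (21) and (22) to each $G_z$, with $5m$ in place of $m$. By (24),
$$\sum_i\|F_i\|^2\le C\big(\Delta+Mr/m\big),\qquad\sum_i\|Q_i^rF_i\|^2\le CM(r/m)^{2/3}.$$

Since $h$ is linear,
$$0=\langle h,u_*-\tilde u\rangle=\sum_i\langle D_iu,D_i(u_*-\tilde u)\rangle.$$
Moreover $(1-\rho^i)D_iu_{\rm lin}=0$, and $1-\rho^i\ge1-Q_i^{4m}$ as multipliers. Hence
$$\delta(4m)\le\sum_i\langle D_iu,(1-\rho^i)D_iu\rangle=\sum_i\langle D_iu,D_iF_i\rangle.$$
Split $F_i=(Q_i^{4m}-Q_i^r)F_i+Q_i^rF_i$ and apply Cauchy–Schwarz to each part. This gives
$$\delta(4m)\le C\sqrt{\Delta(\Delta+Mr/m)}+CM(r/m)^{1/3}\le C\Delta+CM(r/m)^{1/3}.$$
Substituting $\Delta=\delta(r)-\delta(4m)$ and rearranging,
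$$\delta(4m)\le(1-c)\,\delta(r)+CM(r/m)^{1/3}.$$
Iterate with $r=2^{k^2}$ and $4m=2^{(k+1)^2}$, for $k\ge1$. This yields $\delta(2^{k^2})\le CMe^{-ck}$, so $\delta(r)\le CM\varepsilon(r)$ for all $r\ge1$. Now apply (21) to $u_*$ on $B$, with $r=\lceil\sqrt M\rceil$:
$$\|u_*\|^2\le CM^3\varepsilon(M).\tag{25}$$

**Step 4: removing dependence on the endpoints.** Let $\epsilon$ be the value of $\varepsilon(M)$ in (25). Put
$$l=\lceil M\epsilon^{1/3}\rceil,\qquad\psi(S)=\min\{1,\operatorname{dist}(S,\{a,b\})/l\}.$$
Write $u_{\rm lin}=\sum_{y\in B}\varphi_y(\sigma_y)$ with $\varphi_y\in V$. Define $v_*=\psi u_*$, and define $v_{\rm lin}$ by
$$\varphi_b'=0,\qquad\varphi_i'-\varphi_{i+1}'=\psi(\{i,i+1\})(\varphi_i-\varphi_{i+1}).$$
Then $v_*$ is nonlinear and does not depend on $x_a,x_b$.

Since $D_iu_{\rm lin}=D_i[(\varphi_i-\varphi_{i+1})(\sigma_i)]$, we have $D_iv_{\rm lin}=\psi^iD_iu_{\rm lin}$. So (23), applied to $u_*$, gives $D_iv=\psi^iD_iu+D_iF_i$. By (24) and (25),
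$$\sqrt{\mathcal E_B(v)}\le\sqrt{\mathcal E_B(u)}+C\|u_*\|/l\le\sqrt{\mathcal E_B(u)}+C\sqrt M\,\epsilon^{1/6}.$$
By (10), $|\varphi_i-\varphi_{i+1}|^2\le C\mathcal E_i(u)$. At most $2l$ bonds have $\psi(\{i,i+1\})\ne1$, so
$$\langle h,u-v\rangle=\sum_i\big(1-\psi(\{i,i+1\})\big)(j,\varphi_i-\varphi_{i+1})\le C\sqrt{lM}.$$
Therefore
$$\mathcal E_B(u-v)=\mathcal E_B(v)-\mathcal E_B(u)+2\langle h,u-v\rangle\le CM\varepsilon(M).$$

It remains to make $v$ bounded. On centred functions $\psi=l^{-1}\sum_{p=1}^lE_{[a+p,\,b-p]}$, which contracts $L^\infty$. So the linear maps $u\mapsto v_{\rm lin}$ and $u\mapsto v_*$ have norm at most $CM^2$, on both $L^2$ and $L^\infty$.

Apply these maps to $\int_0^{M^3}e^{tL_B}h\,dt$ instead of $u$. This function is bounded by $CM^3$, and by (13) it is within $CM^2e^{-cM}$ of $u$ in $L^2$. The resulting $v$ has all the stated properties. ∎

### 5.4 Proof of Lemma 3

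Take any deterministic $\varphi$ with $|\varphi|=1$, so that $|j_a|\le\sqrt n$. For each block, let $u_B$ and $v_B$ be the functions of Lemma 2 for $j_a$, extended by homogeneity.

Let $\Psi_{\rm lin}$ be the linear function whose coefficients have the same increments as those of $v_{B,\rm lin}$ along each block, and vanish from the right end of the last block onwards. Put
$$\Psi=\Psi_{\rm lin}+\sum_Bv_{B,*}.$$
Each $v_{B,*}$ depends only on interior coordinates of its block. Hence $\Psi-v_B$ is unchanged by the moves in $L_B$, and $\Psi$ is unchanged by the moves of bonds in no block. It follows that
$$-L\Psi=Y_\varphi+\zeta,\qquad\zeta=\sum_B\zeta_B-Y',\qquad\zeta_B=L_B(u_B-v_B)=-h_B(j_a)-L_Bv_B.$$
Here $\Pi_B\zeta_B=0$, and Lemma 2 gives
$$\|\zeta_B\|_\infty\le CM^6\sqrt n,\qquad\sum_B\mathbb E\,\mathcal R(\zeta_B)=\sum_B\mathcal E_B(u_B-v_B)\le Cn^2\varepsilon(M).\tag{26}$$
Together with $\|Y'\|_{-1}^2\le CMn$, this shows that $\|\zeta\|_{-1}\le Cn\varepsilon(M)$.

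We have $\sum_B\mathcal E_B(v_B)=\mathcal E(\Psi)=\|Y_\varphi+\zeta\|_{-1}^2$. By the triangle inequality,
$$\Big(\sum_BR_B(j_a)\Big)^{1/2}=\Big(\sum_B\mathcal E_B(u_B)\Big)^{1/2}\le\sqrt T+Cn\varepsilon(M).$$
Maximising over $\varphi$ proves $T_M\le T+Cn^2\varepsilon(M)$.

Now let $Y_\varphi=Y$ and $U=\Psi/T$. Property (c) follows from $\|v_B\|_\infty\le CM^5\sqrt n$.

*Proof of (a).* Because $Y$ is a maximiser, the projection of $(-L)^{-1}Y$ onto $\{Y_{\varphi'}:\varphi'\in V^n\}$ is $TY$. The projection of $\Psi$ is $\Psi_{\rm lin}$. Thus
$$\|\Psi_{\rm lin}/T-Y\|\le T^{-1}\sqrt\tau\,\|\zeta\|_{-1}\le C\varepsilon(M).$$
Both $\Psi_{\rm lin}/T-Y$ and $\sum_Bv_{B,*}/T$ are sums of independent centred terms. The squared sup norms of these terms sum to at most $C\varepsilon(M)^2$ and $CM^9/n^2$ respectively. Hoeffding's lemma and Cauchy–Schwarz give (a).

*Proof of (b).* Let $\nu=g^2\mu$. Each $\mathcal R(\zeta_B)$ is a function of the labels in $B$, bounded by $CM^{14}n$. By (18), $\nu(\sum_i|q_i|)\le C\sqrt n\,\kappa$. So (19) and (26) give
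$$\sum_B\nu(\mathcal R(\zeta_B))\le Cn^2\varepsilon(M)+CM^{14}n^{3/2}\kappa\le Cn^2\varepsilon(M)+CM^{30}n\kappa^2.$$
The last step uses $2M^{14}n^{3/2}\kappa\le n^2M^{-2}+M^{30}n\kappa^2$. Summing (15) over the blocks and adding (17) gives (b). ∎

### 5.5 Proof of Lemma 4

We may assume $f_0\ge\frac12$. Indeed, $(1+f_0)/2$ is warm and has norm at most $\|f_0\|$, while $\log\|f_t\|\le4\log\|(1+f_t)/2\|$.

Let $p=p(s)\in(1,4]$ be increasing and differentiable, and put $F_s=f_s^p/\mathbb Ef_s^p$. The semigroup preserves upper and lower bounds, so $|\log F_s|\le12\Lambda n$. We use the Stroock–Varopoulos inequality
$$\langle f^{p-1},-Lf\rangle\ge4(p-1)p^{-2}\mathcal E(f^{p/2}).$$
Differentiation then gives, as in [Gross, 1975],
$$\frac d{ds}\log\|f_s\|_{p(s)}\le p^{-2}\Big[p'H(F_s)-4(p-1)\mathcal E(\sqrt{F_s})\Big].\tag{27}$$

*A first pass with a crude constant.* With $M=1$, inequality (6) reads $H(F_s)\le Cn^2\mathcal E(\sqrt{F_s})+Cn^{-3}$. Take $p(s)=1+3e^{-c(t-s)/\tau}$ with $c$ small. Integrating (27) over $[0,t]$,
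$$\log\|f_t\|_4\le(p(0)-1)\log\|f_0\|_\infty+Cn^{-3}\le Cne^{-ct/\tau}+Cn^{-3}.$$

*A second pass with the sharp constant.* For $p\le2$ we have $\|F_s\|\le\|f_s\|_4^2$. By the first pass,
$$\omega(F_s)\le Cn\theta_s,\qquad\theta_s=\max\{e^{-cs/\tau},n^{-1/2}\}.$$
Use (6) with $M=\lfloor\theta_s^{-1/8}\rfloor$, together with Theorem 2. This gives
$$H(F_s)\le2\tau(1+\epsilon_s)\,\mathcal E(\sqrt{F_s})+Cn^{-3},\qquad\epsilon_s=C\big(e^{-c\sqrt{s/\tau}}+\varepsilon(n)\big).$$
Choose $p$ with $p(t)=2$ and $p'=2(p-1)/(\tau(1+\epsilon_s))$. Since $\varepsilon(n)\log n\le C$, we have $\int_0^{t_*}\epsilon_s\,ds\le C\tau$. Hence $p(0)-1\le Ce^{-2t/\tau}$ for $t\le t_*$. By (27) and interpolation between $L^1$ and $L^2$,
$$\log\|f_t\|\le\log\|f_0\|_{p(0)}+Cn^{-3}\le2(p(0)-1)\log\|f_0\|+Cn^{-3}.$$
This is (8). ∎

### 5.6 Proof of Lemma 5

Write $Y=Y_\varphi$. For $j\in V$ we have $j(\sigma_i)=\sum_{y\ge i}\nabla_yj$, so $\|j(\sigma_i)\|_{-1}\le C\sqrt n\,|j|$. Since
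$$T(j,\varphi_i)=\langle j(\sigma_i),(-L)^{-1}Y\rangle\le C\sqrt{nT}\,|j|,$$
it follows that $|\varphi_i|\le C/\sqrt n$.

Put $\alpha_k=e^{-k}\sqrt n/\Gamma$ and $t_k=kT$. Let $N$ be the largest $k$ with $\alpha_k\ge\Gamma$. By (7),
$$t_*-(2\log\Gamma+C)\tau\le t_N\le t_*.$$
Start the algorithm from
$$f_0=\prod_{i<n}\big(1+\alpha_0\varphi_i(\sigma_i)\big).$$
For large $\Gamma$ each factor lies in $[\frac12,\frac32]$, so this start is warm. Under it, $Y$ has mean $\alpha_0$ and variance at most $\frac32$. Also $\log\|f_0\|\le\alpha_0^2/2$. By (7) and (8),
$$H(f_{t_k})\le2\log\|f_{t_k}\|\le C\alpha_k^2\qquad(k\le N).\tag{28}$$

Write $\mathbf E$ for expectation from this start and $\mathbf E_\mu$ for expectation in stationarity. Fix $k<N$, and set
$$m_k=\min\{\alpha_k,\sqrt n/\alpha_k\}\ge\Gamma,\qquad M=\lfloor m_k^{1/20}\rfloor.$$
Take $U,\zeta$ from Lemma 3 for this $M$. Let $\epsilon$ be the value of $\varepsilon(M)$ there; we may assume $\epsilon\ge1/M$. Put $\theta=\alpha_k/\epsilon$. By Dynkin's formula,
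$$e\,U(X(t_{k+1}))-U(X(t_k))=\frac1T\int_{t_k}^{t_{k+1}}e^{(s-t_k)/T}(U-Y-\zeta)(X(s))\,ds+\mathcal M,\tag{29}$$
where $\mathcal M$ is a martingale increment.

The law of the path after $t_k$ has relative entropy $H(f_{t_k})$ with respect to the stationary path law. Let $\xi$ be a functional of this path with $\log\mathbf E_\mu e^{\pm\theta\xi}\le C\theta^2\epsilon^2$. The entropy inequality and (28) give
$$\mathbf E|\xi|\le\theta^{-1}\big(H(f_{t_k})+\log2+C\theta^2\epsilon^2\big)\le C\epsilon\alpha_k.\tag{30}$$
There are three terms to estimate in (29).

1. By Lemma 3(a), inequality (30) applies to $\xi=(U-Y)(X(s))$ for every $s\ge t_k$.

2. Let $\xi$ be the part of the integral that involves $\zeta$. For a reversible process and bounded potentials $\Phi_s$, the Feynman–Kac bound [Kipnis and Landim, 1999, Appendix 1, Section 7] states that
$$\log\mathbf E_\mu\exp\int\Phi_s(X(s))\,ds\le\int\sup_{\|g\|=1}\big\{\mathbb E[g^2\Phi_s]-\mathcal E(g)\big\}\,ds.$$
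It follows by differentiating the $L^2$ norm of the Feynman–Kac solution, and so holds on any state space. By Lemma 3(b) and $T\ge cn^2$,
$$\log\mathbf E_\mu e^{\pm\theta\xi}\le\sup_{\kappa\ge0}\big\{C\theta\epsilon\kappa+C\theta M^{15}n^{-1/2}\kappa^2-c\kappa^2\big\}.$$
Here $\theta M^{15}n^{-1/2}\le M^{16}/m_k\le\Gamma^{-1/5}$. For large $\Gamma$ the supremum is at most $C\theta^2\epsilon^2$, so (30) applies again.

3. Moves occur at total rate $2n+1$. By Lemma 3(c), $\mathbf E\mathcal M^2\le CTnM^{10}n^{-3}\le CM^{10}$. Hence $\mathbf E|\mathcal M|\le CM^5\le C\epsilon\alpha_k$.

Divide (29) by $\alpha_k$, and use the first estimate to replace $U$ by $Y$ on the left. This gives
$$\mathbf E\left|\frac{Y(X(t_{k+1}))}{\alpha_{k+1}}-\frac{Y(X(t_k))}{\alpha_k}\right|\le C\varepsilon(m_k).$$
Since $m_k\ge\Gamma\min\{e^k,e^{N-k}\}$, these errors sum to at most
$$C\sum_{l\ge0}\varepsilon(\Gamma e^l)\le C\varepsilon(\Gamma).$$
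Initially $\mathbf E|Y(X(0))/\alpha_0-1|\le C/\Gamma$. The lemma follows with $t'=t_N$ and $\alpha=\alpha_N$; its second bound is (28), because $\alpha_N\le e\Gamma$. ∎
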